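\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{Linear-Horizon Transfer with Model Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Model Features of Lehnert and Littman are trained to predict rewards and the Successor Features of one reference policy. Their value error bound is quadratic in the horizon $H=1/(1-\gamma)$. We show that, for $n$ features, $k\ge n$ suitably chosen reference policies give a bound that is linear in $H$: one factor $(1+\gamma)H$ is replaced by $\sqrt{nk/(k-n+1)}$. The same references serve all policies and rewards, and the norm constraint on the learned transition matrices is no longer needed. We prove matching lower bounds. For $n$ state clusters, exactly $n-1$ references are necessary and sufficient for a linear bound. Our trade-off is optimal up to a constant factor for every discount factor and every polynomial number of references. We also show that the original bound needs an additional term for real-valued features, and we supply this term.
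\end{abstract}

A Reinforcement Learning agent that compresses its state space would like to reuse the compression when its rewards or its policy change. It therefore needs a criterion, smaller than the list of all future tasks, that tells it whether its predictions will remain accurate. Successor Features (SFs), which are expected discounted sums of future feature vectors \citep{dayan,barreto}, are a natural candidate.

\citet{ll18} made this idea quantitative. Suppose a linear feature model has reward error $\eps_r$, has SF error $\eps_\psi$ for one reference policy, and has transition matrices of norm at most one. Their Theorem~2 bounds the error of its action-values by
\begin{equation}\label{eq:old}
\frac{\eps_r}{1-\gamma}+\frac{(1+\gamma)\,\eps_\psi\|r_\phi\|}{(1-\gamma)^2}.
\end{equation}
The later analysis of \citet{ll20} uses the norm of the predicted value vector, which can be of order $1/(1-\gamma)$. The optimal simulation lemma \citep{lobel} is also quadratic in the horizon for small errors.

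This paper removes the second horizon factor and determines the price of removing it. We first identify the policies to which \eqref{eq:old} applies (Section~\ref{sec:models}). We then show that $2n$ reference policies, where $n$ is the number of features, improve it to
\[
\frac{\eps_r+\sqrt{2n}\,\eps_\psi\|r_\phi\|}{1-\gamma}
\]
(Section~\ref{sec:sf}), and that references can be collected on demand at a logarithmic cost (Section~\ref{sec:select}). Additional references cannot be avoided: with $n-2$ of them, however chosen, the second term of \eqref{eq:old} is tight within a factor of eight. Section~\ref{sec:lower} proves this, along with a matching lower bound for every polynomial number of references.

\section{Feature Models}\label{sec:models}

Consider a finite Markov Decision Process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition matrices $P^a$, reward vectors $r^a$ and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. The symbol $\|\cdot\|$ denotes the maximum norm of a column vector and the induced norm of a matrix, which is its largest absolute row sum.

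Policies are stationary and may be randomized. A policy $\pi$ has values $v^\pi$, action-values $q^{\pi,a}$, and matrices $\Pi^a=\operatorname{diag}\{\pi(s,a)\}_s$ and $P^\pi=\sum_a\Pi^aP^a$. We often use that $\|\sum_a\Pi^aX^a\|\le\max_a\|X^a\|$.

Let $\Phi\in\mathbb R^{|\mathcal S|\times n}$ be a feature matrix with independent columns, and fix a left inverse $\Omega$. A \emph{model} consists of arbitrary matrices $P^a_\phi\in\mathbb R^{n\times n}$ and vectors $r^a_\phi\in\mathbb R^n$. Put
\[
\|r_\phi\|=\max_a\|r^a_\phi\|,\qquad
\eps_r=\max_a\|\Phi r^a_\phi-r^a\|,\qquad
\Delta^a=\gamma(P^a\Phi-\Phi P^a_\phi).
\]
The model evaluates a policy through
\begin{gather*}
P^\pi_\phi=\Omega\sum_a\Pi^a\Phi P^a_\phi,\qquad
r^\pi_\phi=\Omega\sum_a\Pi^a\Phi r^a_\phi,\qquad
F^\pi=(I-\gamma P^\pi_\phi)^{-1},\\
v^\pi_\phi=F^\pi r^\pi_\phi,\qquad
q^{\pi,a}_\phi=r^a_\phi+\gamma P^a_\phi v^\pi_\phi,
\end{gather*}
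provided that the inverse exists. When $\Omega$ is the pseudo-inverse, this is the fixed point of the policy evaluation procedure of \citet{ll18}. The quantity to be bounded is
\[
\err(\pi)=\max_a\|\Phi q^{\pi,a}_\phi-q^{\pi,a}\|.
\]

A \emph{cluster model} is the special case in which $\Phi$ is a partition matrix (its rows are one-hot) and every $P^a_\phi$ is stochastic. If also $\eps_r=0$ and all $\Delta^a=0$, the partition is a Model-Reduction \citep{givan}.

\subsection{Mapping Policies to the Feature Space}

Mixing action-values with state-dependent probabilities can lead out of the span of the features. The next definition measures this effect.

\begin{definition}[Policy Defect]
The defect of $\pi$ is
\[
\delta(\pi)=\Big\|\sum_a\Pi^a\Phi q^{\pi,a}_\phi-\Phi v^\pi_\phi\Big\|.
\]
The policy is \emph{compatible} if $\Pi^a\Phi=\Phi\Pi^a_\phi$ for nonnegative diagonal matrices $\Pi^a_\phi$ that sum to $I$.
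\end{definition}

The defect can be computed without knowing the MDP. A compatible policy has $P^\pi_\phi=\sum_a\Pi^a_\phi P^a_\phi$ and $v^\pi_\phi=\sum_a\Pi^a_\phi q^{\pi,a}_\phi$, so $\delta(\pi)=0$. It also has $\|r^\pi_\phi\|\le\|r_\phi\|$. State-independent policies are always compatible. For a partition matrix, the compatible policies are those that are constant on clusters.

\begin{lemma}\label{lem:basic}
Whenever $F^\pi$ exists,
\[
\err(\pi)\le H\Big(\eps_r+\max_a\|\Delta^av^\pi_\phi\|+\gamma\delta(\pi)\Big).
\]
\end{lemma}

This is the usual Bellman residual argument \citep[compare][]{parr}. The bound \eqref{eq:old} was stated for arbitrary policies, but the last step of its proof assumes $\delta(\pi)=0$. Without that assumption the statement fails.

\begin{proposition}\label{prop:defect}
There are an MDP and a model with $n=1$, $P^a_\phi=1$, $\eps_r=0$ and $\Delta^a=0$ for which an optimal policy $\pi$, depending on the state only through its feature, has $\delta(\pi)=1$ and $\err(\pi)=\gamma H$.
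\end{proposition}

The defect term is therefore necessary, with exactly the coefficient given in Lemma~\ref{lem:basic}. Proofs of all statements are collected in Appendix~\ref{app:proofs}.

\section{Successor Features of Several Policies}\label{sec:sf}

The model's action-conditional SF matrix for $\pi$ is $F^{\pi,a}=I+\gamma P^a_\phi F^\pi$. Its error, measured as in \citet{ll18}, is
\begin{equation}\label{eq:sferr}
\eps(\pi)=\max_a\|\Phi+\gamma P^a\Phi F^\pi-\Phi F^{\pi,a}\|=\max_a\|\Delta^aF^\pi\|.
\end{equation}
Given \emph{reference policies} $\pi_1,\dots,\pi_k$, we set $\eps_\psi=\max_j\eps(\pi_j)$. By \eqref{eq:sferr},
\begin{equation}\label{eq:decomp}
v=\sum_jF^{\pi_j}u_j\quad\Longrightarrow\quad\|\Delta^av\|\le\eps_\psi\sum_j\|u_j\|.
\end{equation}
With one reference, the only decomposition of $v^\pi_\phi$ has $u_1=(I-\gamma P^{\pi_1}_\phi)v^\pi_\phi$. If both policies are compatible and $\|P^a_\phi\|\le1$, then $\|u_1\|\le(1+\gamma)H\|r_\phi\|$, and Lemma~\ref{lem:basic} gives \eqref{eq:old}. Further references add decompositions, and some of these can be much cheaper.

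\subsection{Approximate Model-Reductions with One Horizon Factor}

Define
\[
\kappa(d,k)=\sqrt{\frac{dk}{k-d+1}}\quad\text{for }k\ge d,\qquad\kappa(d,k)=\infty\quad\text{for }k<d.
\]
In particular, $\kappa(d,d)=d$ and $\kappa(d,2d)<\sqrt{2d}$.

\begin{theorem}[Linear-Horizon Model Features]\label{thm:upper}
Fix $\Phi$, $\Omega$, $\gamma$, a nonempty compact set $\mathcal P$ of policies, and $k\ge n$. Let $\kappa=\kappa(n,k)$.
\begin{enumerate}
\item[(a)] Fix matrices $P^a_\phi$ for which $F^\pi$ exists throughout $\mathcal P$. There are references $\pi_1,\dots,\pi_k\in\mathcal P$ such that, for every MDP, all vectors $r^a_\phi$ and every $\pi\in\mathcal P$,
\begin{equation}\label{eq:new}
\err(\pi)\le\frac{\eps_r+\kappa\,\eps_\psi\|r^\pi_\phi\|+\gamma\delta(\pi)}{1-\gamma}.
\end{equation}
\item[(b)] Fix instead the transition matrices $P^a$ of the MDP. There are references $\pi_1,\dots,\pi_k\in\mathcal P$ with the following property, for all rewards and every model. If the $F^{\pi_j}$ exist and $\xi=(1+\kappa)\|\Omega\|\eps_\psi<1$, then $F^\pi$ exists throughout $\mathcal P$, and \eqref{eq:new} holds with $\kappa/(1-\xi)$ in place of $\kappa$.
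\end{enumerate}
For cluster models with $n\ge2$, both parts hold for $k\ge n-1$ with $\kappa=\kappa(n-1,k)$.
\end{theorem}

Part (a) concerns transfer: the references are determined by the model, and they test it on any new MDP. Part (b) concerns training: the references are fixed before the model is fitted, so no fit can make their errors small while leaving another policy with a large SF error. Neither part assumes $\|P^a_\phi\|\le1$. In part (b), even the solvability of the other policies' evaluation equations is a conclusion. For a partition matrix and its pseudo-inverse, $\|\Omega\|=1$.

\begin{corollary}\label{cor}
The references in Theorem~\ref{thm:upper}(a) can be chosen so that the following also hold.
\begin{enumerate}
\item[(i)] For $k=n$ there is a matrix $V=[F^{\pi_1}w_1,\dots,F^{\pi_n}w_n]$, with $\|w_j\|\le1$ and independent of the MDP, such that \eqref{eq:new} holds with $\max_a\|\Delta^aV\|$ in place of $\kappa\eps_\psi$.
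\item[(ii)] Suppose all policies in $\mathcal P$ are compatible. Let $E$ be the supremum of $\err(\pi)$ over $\pi\in\mathcal P$ and over rewards $r^a_\phi=w$, $r^a=\Phi w$ with $\|w\|\le1$. Then
\[
\eps_\psi/(1+\gamma)\le E\le\kappa H\eps_\psi.
\]
\item[(iii)] Consider a cluster model, with $\mathcal P$ the set of all compatible policies. If $\pi\in\mathcal P$ is optimal in the model, then its loss against the optimal values $v^*$ of the MDP satisfies
\[
\|v^*-v^\pi\|\le2H(\eps_r+\kappa\eps_\psi\|r_\phi\|).
\]
\end{enumerate}
\end{corollary}

Item (i) uses one column of SF error from each reference. Its residual has the same size as the single-policy residual \eqref{eq:sferr} and is measured in the same norm, yet the factor $(1+\gamma)H$ becomes one. The new references may have larger SF errors than, say, the uniform policy. Item (ii) shows that their errors are never spurious: a large $\eps_\psi$ always comes with a comparably large value error.

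\section{Selecting Reference Policies}\label{sec:select}

The references in Theorem~\ref{thm:upper} depend on the model or on the MDP. Some such dependence is necessary.

\begin{proposition}\label{prop:oblivious}
Let $n$ be even, and fix any $k<e^{n/8}$ references on $n$ states with two actions. For every $C<1/4$ there are a cluster model with $\Phi=I$ and $\|r_\phi\|=1$, an MDP with $\eps_r=0$, and a policy $\pi$ such that $\err(\pi)>CH^2\eps_\psi$.
\end{proposition}

The proof of Theorem~\ref{thm:upper} maximizes a determinant over policies, and we do not claim that this can be done in polynomial time. Algorithm~\ref{alg} avoids the search. It inspects only the policies that the agent actually evaluates, at the cost of a few $n\times n$ linear solves each.

\begin{algorithm}
\caption{Collecting References on Demand}\label{alg}
\begin{algorithmic}
\STATE Start with the uniform policy $\bar\pi$ as the only reference, and set $A=I$.
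\FOR{each query $(\pi,w)$, where $w=r^\pi_\phi/\|r_\phi\|$ (or $w=0$ if $\|r_\phi\|=0$)}
\STATE $x\leftarrow(I-\gamma P^{\bar\pi}_\phi)F^\pi w$
\IF{$x^\top A^{-1}x>1$}
\STATE Add $\pi$ to the references and set $A\leftarrow A+xx^\top$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Fix matrices with $\|P^a_\phi\|\le1$. On any sequence of compatible policies and rewards, Algorithm~\ref{alg} holds $k=O(n\log(2nH))$ references at all times. Once a query has been processed, it satisfies $\err(\pi)\le H(\eps_r+\sqrt k\,\eps_\psi\|r_\phi\|)$ in every MDP.
\end{proposition}

Since $\bar\pi$ remains a reference, the bound \eqref{eq:old} with $\eps(\bar\pi)$ stays available, and the agent can use the smaller of the two.

\section{Limits of Transfer}\label{sec:lower}

Our lower bounds hold already for cluster models, exact rewards and compatible policies.

\begin{definition}[Optimal Constant]
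$K(n,k,\gamma)$ is the infimum of all $K$ with the following property. For every partition into $n$ clusters and every finite family of stochastic matrices $P^a_\phi$, there are $k$ compatible references such that
\[
\err(\pi)\le KH\eps_\psi\|r_\phi\|
\]
for all vectors $r^a_\phi$, all MDPs with $\eps_r=0$ and all compatible $\pi$.
\end{definition}

\begin{theorem}[Optimal Trade-off]\label{thm:lower}
Let $n\ge2$, $k\ge1$ and $\gamma\in(0,1)$. Write $K=K(n,k,\gamma)$ and $\kappa=\kappa(n-1,k)$. Then $K\le\min\{(1+\gamma)H,\kappa\}$. Conversely:
\begin{enumerate}
\item[(a)] If $k\le n-2$, then $K\ge H/4$.
\item[(b)] For each integer $t\ge1$ there is $c_t>0$, depending only on $t$, such that $K\ge c_t\min\{H,\kappa\}$ whenever $k\le n^t$.
\item[(c)] If $n+1\ge8$ is a power of two, then $K(n,n-1,\gamma)\to n-1$ as $\gamma\to1$.
\item[(d)] If $\ln(k+2)\le n/100$, then $K\ge c\min\{H,\sqrt{n/\ln(k+2)}\}$ for an absolute constant $c>0$.
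\end{enumerate}
\end{theorem}

For long horizons, the optimal constant is thus of order $H$ up to $n-2$ references. It drops to order $n$ at $n-1$ references and to order $\sqrt n$ at $2n$ references. It stays at that order for every polynomial number of references. A constant independent of both $n$ and $\gamma$ requires exponentially many.

The difficulty in the proof is that a reference may choose its action distribution separately in every cluster, and is tested on all rewards at once. We construct models in which each action preserves one bit of the state and resamples the rest. Any two bits overlap so much that no policy can remember both for long. Each reference then tests at most one bit at long range, and the model's error is placed in a bit that no reference tests.

\section{Discussion}

The closest results are those of \citet{ll18,ll20}, which use one reference policy and pass through a bound on the one-step transition error. \citet{letcher} likewise recover the transition kernel from the approximate occupancies of one policy. By the tightness result of \citet{lobel}, converting a small one-step error into a value error costs $H^2$ in the worst case. Theorem~\ref{thm:upper} avoids this conversion.

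Bounds that measure a model's error directly on the value functions of interest can have a milder explicit horizon dependence \citep{pires}. The value equivalence principle \citep{grimm20,grimm21,grimm22} develops this view. \citet{grimm20} note that exact equivalence extends to linear spans. \citet{grimm21} ask for the smallest sufficient sets of policies and functions, and show that the values of all deterministic policies suffice for planning. Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the corresponding quantitative question for SFs, uniformly over rewards.

The selection tool is not new. Barycentric and volumetric spanners were introduced to learning theory by \citet{awerbuch} and \citet{hazan}. Lemma~\ref{lem:spanner} is the exchange argument of \citet{madan} and \citet{bhaskara}, and Proposition~\ref{prop:alg} uses the standard elliptical potential argument \citep[see][]{abbasi}. \citet{bhaskara} also derive lower bounds for spanners of arbitrary point sets from nearly orthogonal vectors; see \citet{welch} and \citet{bukh} for the geometry of such vectors. Those bounds do not apply directly to the set of all value functions of an MDP, and Lemma~\ref{lem:system} provides the missing step. The Hadamard matrices, bent functions and trace codes used in that step are classical.

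Some questions remain open. Parts (b)--(d) of Theorem~\ref{thm:lower} use more than $k$ actions, whereas part (a) uses two. We do not know the optimal constant for a fixed number of actions, nor its exact order for superpolynomial $k$.

\section{Conclusion}

The squared horizon in the Model Features bound comes from testing a model on too few policies. About as many reference policies as features are necessary and sufficient to remove one horizon factor. For cluster models and any polynomial number $k$ of references, the worst-case value error per unit of SF error and reward is of order $H\min\{H,\kappa(n-1,k)\}$.

\appendix

\section{Proofs of the Theoretical Statements}\label{app:proofs}

\subsection{Upper Bounds and Reference Selection}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The definitions give
\begin{equation}\label{eq:identity}
q^{\pi,a}-\Phi q^{\pi,a}_\phi=(r^a-\Phi r^a_\phi)+\Delta^av^\pi_\phi+\gamma P^a(v^\pi-\Phi v^\pi_\phi).
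\end{equation}
Since $v^\pi=\sum_a\Pi^aq^{\pi,a}$, we have $\|v^\pi-\Phi v^\pi_\phi\|\le\err(\pi)+\delta(\pi)$. Take norms in \eqref{eq:identity}, maximize over $a$, and rearrange.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
Take four states, $\Phi=(1,-1,0,0)^\top$ and $\Omega=\Phi^\top/2$. The actions are $a=\pm1$, with $r^a=a\Phi$ and $r^a_\phi=a$. Under both actions, states $1$, $2$ and $4$ are absorbing, and state $3$ moves to $1$ or $2$ with equal probability. Then $P^a\Phi=\Phi$, so $\Delta^a=0$.

The policy that plays $-1$ at the negative feature and $+1$ elsewhere is optimal. It has $q^{\pi,a}=a\Phi+\gamma H(1,1,1,0)^\top$. In the model, $r^\pi_\phi=v^\pi_\phi=0$ and $q^{\pi,a}_\phi=a$. Hence $\delta(\pi)=1$ and $\err(\pi)=\gamma H$. No other choice of $q^{\pi,a}_\phi$ does better, because state $3$ has feature zero.
\end{proof}

We include the proof of the following known lemma for completeness.

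\begin{lemma}[\citealp{madan,bhaskara}]\label{lem:spanner}
Let $X$ be a compact spanning subset of $\mathbb R^d$, and let $k\ge d$. There are $x_1,\dots,x_k\in X$ such that every $x\in X$ equals $\sum_j\alpha_jx_j$ with $\sum_j|\alpha_j|\le\kappa(d,k)$. If $k=d$, then also $|\alpha_j|\le1$.
\end{lemma}

\begin{proof}
Choose the $x_j$, allowing repetitions, to maximize $\det A$ for $A=\sum_jx_jx_j^\top$. The maximum is positive. For $x\in X$ put
\[
\tau=x^\top A^{-1}x,\qquad\tau_j=x_j^\top A^{-1}x_j,\qquad\alpha_j=x_j^\top A^{-1}x.
\]
Then $x=\sum_j\alpha_jx_j$, $\sum_j\alpha_j^2=\tau$ and $\sum_j\tau_j=d$. Replacing $x_j$ by $x$ multiplies the determinant by $(1-\tau_j)(1+\tau)+\alpha_j^2$, so this number is at most one. Summing over $j$ gives $(k-d)(1+\tau)+\tau\le k$, that is, $\tau\le d/(k-d+1)$. The Cauchy--Schwarz inequality gives the first claim. If $k=d$, every $\tau_j$ equals one, and so $\alpha_j^2\le1$.
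\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) The set $X=\{F^\pi w:\pi\in\mathcal P,\ \|w\|\le1\}$ is compact and spans $\mathbb R^n$. Lemma~\ref{lem:spanner} selects points $x_j=F^{\pi_j}w_j$, and we take the $\pi_j$ as references. By \eqref{eq:decomp}, $\|\Delta^ax\|\le\kappa\eps_\psi$ for all $x\in X$. Thus $\|\Delta^av^\pi_\phi\|\le\kappa\eps_\psi\|r^\pi_\phi\|$, and Lemma~\ref{lem:basic} gives \eqref{eq:new}.

(b) Put $L=\|\Omega\|$ and $T^\pi=\Omega P^\pi\Phi$. The matrices $T^\pi$ do not depend on the model. For any model, let
\[
D^\pi=\gamma(T^\pi-P^\pi_\phi)=\Omega\sum_a\Pi^a\Delta^a.
\]
Then $\|D^\pi Z\|\le L\max_a\|\Delta^aZ\|$ for every matrix $Z$. Whenever $F^\pi$ exists,
\begin{equation}\label{eq:resolvent}
(I-\gamma T^\pi)F^\pi=I-D^\pi F^\pi.
\end{equation}
Suppose first that $I-\gamma T^\pi$ is singular for some $\pi\in\mathcal P$, and make this policy a reference. By \eqref{eq:resolvent}, every model for which $F^\pi$ exists has $L\eps(\pi)\ge1$. No model then satisfies the hypothesis, and there is nothing to prove.

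Otherwise $G^\pi=(I-\gamma T^\pi)^{-1}$ exists throughout $\mathcal P$. Select the references by applying Lemma~\ref{lem:spanner} to $\{G^\pi w:\pi\in\mathcal P,\ \|w\|\le1\}$. Consider a model with $\xi<1$. By \eqref{eq:resolvent},
\[
G^{\pi_j}=F^{\pi_j}(I-D^{\pi_j}F^{\pi_j})^{-1},
\qquad\text{so}\qquad
\|\Delta^aG^{\pi_j}\|\le\frac{\eps_\psi}{1-L\eps_\psi}.
\]
By the choice of the references, every $\pi\in\mathcal P$ therefore satisfies
\[
\|\Delta^aG^\pi\|\le y:=\frac{\kappa\eps_\psi}{1-L\eps_\psi}.
\]
The condition $\xi<1$ gives $Ly<1$. Hence $(I-\gamma P^\pi_\phi)G^\pi=I+D^\pi G^\pi$ is invertible. It follows that $F^\pi$ exists and equals $G^\pi(I+D^\pi G^\pi)^{-1}$, and that
\[
\eps(\pi)\le\frac{y}{1-Ly}=\frac{\kappa\eps_\psi}{1-\xi}.
\]
Lemma~\ref{lem:basic} completes the argument.

For a cluster model, $\Delta^a\one=0$. In both parts it then suffices to apply Lemma~\ref{lem:spanner} to the orthogonal projection of the set onto $\one^\perp$, which has dimension $n-1$.
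\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Apply Lemma~\ref{lem:spanner} to $X$ with $k=d=n$. It gives $v^\pi_\phi=V\alpha$ with $\|\alpha\|\le\|r^\pi_\phi\|$. Now use Lemma~\ref{lem:basic}.

(ii) The upper bound is \eqref{eq:new}. For the stated rewards, $v^\pi_\phi=F^\pi w$ and $\eps_r=\delta(\pi)=0$. So \eqref{eq:identity} gives $\|\Delta^aF^\pi w\|\le(1+\gamma)E$, which proves the lower bound.

(iii) Let $B=H(\eps_r+\kappa\eps_\psi\|r_\phi\|)$. By \eqref{eq:new}, $\|v^\pi-\Phi v^\pi_\phi\|\le B$. Identity \eqref{eq:identity} also holds with the optimal $q^{*,a}$ and $v^*$ in place of $q^{\pi,a}$ and $v^\pi$. Since $\Phi v^\pi_\phi=\max_a\Phi q^{\pi,a}_\phi$ entrywise,
\[
\|v^*-\Phi v^\pi_\phi\|\le\max_a\|q^{*,a}-\Phi q^{\pi,a}_\phi\|.
\]
The rearrangement used for Lemma~\ref{lem:basic} bounds the right side by $B$.
\end{proof}

In the remaining constructions $\Phi=I$, the MDP and the model have the same rewards, and $\mathbf u=\one^\top/n$.

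\begin{proof}[Proof of Proposition~\ref{prop:oblivious}]
Fix $c\in\{\pm1\}^n$ with sum zero, and put $z=c^\top/n$. The model has a \emph{keep} move with matrix $\one\mathbf u+cz$ and a \emph{mix} move with matrix $\one\mathbf u$. At each state, assign the two action labels to the two moves by an independent fair coin.

For a fixed policy $\pi$, let $\bar p$ be its probability of keeping, averaged over states. Then $zP^\pi_\phi=\bar pz$, so $zF^\pi=z/(1-\gamma\bar p)$. By Hoeffding's inequality, $\bar p>3/4$ has probability at most $e^{-n/8}$. Some labelling therefore has $\|zF^{\pi_j}\|_1\le4$ for all $j$.

In the MDP, replace the keep matrix by $\one\mathbf u+(1-\theta)cz$, where $0<\theta<1$. Each row of $\Delta^a$ is zero or $\pm\gamma\theta z$, so $\eps_\psi\le4\gamma\theta$. With reward $c$, always keeping has value $Hc$ in the model and $c/(1-\gamma+\gamma\theta)$ in the MDP. The difference has norm $\gamma\theta H^2/(1+\gamma\theta H)$. Take $\theta$ small.
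\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Suppose $m=k-1$ vectors $x_j$ have been added, coming from queries $(\pi_j,w_j)$. Each has $\|x_j\|\le2H$, and each addition at least doubles $\det A$. Thus
\[
2^m\le\det A\le(\operatorname{tr}A/n)^n\le(1+4mH^2)^n,
\]
which implies $m=O(n\log(2nH))$.

After a query is processed, its vector satisfies $x^\top A^{-1}x\le1$, whether or not it was added. Put $y=A^{-1}x$ and $\alpha_j=x_j^\top y$. Then $x=y+\sum_j\alpha_jx_j$ and $\|y\|_2^2+\sum_j\alpha_j^2\le1$. Multiplying by $F^{\bar\pi}$ gives
\[
F^\pi w=F^{\bar\pi}y+\sum_j\alpha_jF^{\pi_j}w_j,\qquad\|y\|+\sum_j|\alpha_j|\le\sqrt k.
\]
Apply \eqref{eq:decomp} and Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Models in Which a Policy Remembers One Bit}

Throughout, $\beta=1/50$ and $0\le\rho\le1/4$. Constants are not optimized.

\begin{definition}[$\rho$-System]
A $\rho$-system of size $m\ge2$ on a finite set consists of a probability distribution $\mu$, sign vectors $c_1,\dots,c_m$ and row vectors $z_1,\dots,z_m$ such that:
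\begin{enumerate}
\item[(S1)] for $l\ne l'$, each of the four sign patterns of $(c_l,c_{l'})$ has probability at least $\beta$;
\item[(S2)] $z_l\one=0$, $z_lc_l=1$, and $0\le c_l(i)z_l(i)\le\mu(i)/\beta$ for all $i$;
\item[(S3)] $|z_lc_{l'}|\le\rho$ for $l\ne l'$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:system}
If there is a $\rho$-system of size $m>k$ on at most $n$ points, then
\[
K(n,k,\gamma)\ge\frac1{\rho+C_0/H},\qquad C_0=25600.
\]
\end{lemma}

\begin{proof}
Add points of probability zero, with arbitrary signs and with $z_l(i)=0$, until there are $n$ points. The model has actions $1,\dots,m$. Row $i$ of $P^l_\phi$ is $\mu$ conditioned on $\{j:c_l(j)=c_l(i)\}$. We call the sets $\{c_l=1\}$ and $\{c_l=-1\}$ \emph{sides}. Expectations refer to $\mu$.

\emph{Step 1: every value function is close to a function of one bit.}
Let $v=F^\pi w$ with $\|w\|\le1$. Put $y=P^\pi_\phi v$, so that $v=w+\gamma y$. Let $M^+$ and $M^-$ be the largest and smallest conditional means of $v$ on a side, attained on the sides $B^+$ and $B^-$. Every entry of $y$ is a convex combination of such means, so $M^-\le y\le M^+$. Averaging $v=w+\gamma y$ over $B^+$ and over $B^-$ gives
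\begin{align*}
\gamma\E[M^+-y\mid B^+]&\le1-(1-\gamma)M^+,\\
\gamma\E[y-M^-\mid B^-]&\le1+(1-\gamma)M^-.
\end{align*}
Both integrands are nonnegative, and adding the inequalities yields
\begin{equation}\label{eq:sides}
\gamma\E[M^+-y\mid B^+]+\gamma\E[y-M^-\mid B^-]\le2.
\end{equation}
Suppose $B^+$ and $B^-$ are the two sides of one vector $c_l$. Let $g$ equal $M^\pm$ on $B^\pm$. Then \eqref{eq:sides} gives $\E|v-\gamma g|\le3$. In every other case $\mu(B^+\cap B^-)\ge\beta$ by (S1), and \eqref{eq:sides} gives $\gamma\beta(M^+-M^-)\le2$. Then $v$ is uniformly within $1+1/\beta=51$ of a constant. In both cases, for some $l$,
\[
v=\alpha\one+\lambda c_l+e,\qquad\E|e|\le51.
\]

Put $Y(v)=\max_{l'}|z_{l'}v|$. By (S2), $\|z_{l'}\|_1=1$, so $Y(v)\le H$. Also by (S2), $|z_{l'}e|\le2550$ for every $l'$. Hence $|\lambda|\le Y(v)+2550$, and (S3) gives $|z_{l'}v|\le\rho|\lambda|+2550$ for $l'\ne l$. With $b=3200$ we conclude that
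\begin{equation}\label{eq:allbutone}
|z_{l'}v|\le b+\rho Y(v)\quad\text{for all indices $l'$ except at most one.}
\end{equation}

\emph{Step 2: the exceptional bit does not depend on the reward.}
Fix $\pi$. The set $\{F^\pi w:\|w\|\le1\}$ is convex and symmetric, and all its elements satisfy \eqref{eq:allbutone}. If $Y(v)\ge8b$, the index attaining $Y(v)$ is the exceptional one and is unique.

Suppose two elements $v,v'$ with $Y\ge8b$ have different maximizing indices $l,l'$. Scale them by factors in $[-1,1]$ so that $z_lv=z_{l'}v'=8b$. By \eqref{eq:allbutone}, applied to the scaled vectors, $|z_iv|\le3b$ for $i\ne l$ and $|z_iv'|\le3b$ for $i\ne l'$. Their midpoint $\bar v$ therefore has
\[
z_l\bar v\ge\tfrac52b,\qquad z_{l'}\bar v\ge\tfrac52b,\qquad Y(\bar v)\le\tfrac{11}2b.
\]
This contradicts \eqref{eq:allbutone}, because $b+\frac{11}8b<\frac52b$. Hence there is an index $l(\pi)$ such that
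\begin{equation}\label{eq:blind}
\|z_lF^\pi\|_1\le8b+\rho H=C_0+\rho H\qquad\text{for all }l\ne l(\pi).
\end{equation}

\emph{Step 3: perturbing an untested bit.}
Given $k<m$ references, choose $l$ different from all $l(\pi_j)$. Let the MDP agree with the model, except that
\[
P^l=P^l_\phi-\theta c_lz_l,\qquad0<\theta\le\beta.
\]
The rows of $P^l$ sum to one. Entry $(i,j)$ decreases only if $c_l(i)=c_l(j)$. In that case it starts at no less than $\mu(j)$ and decreases by at most $\theta\mu(j)/\beta$. So $P^l$ is stochastic. By \eqref{eq:blind}, $\eps_\psi\le\gamma\theta(C_0+\rho H)$.

Let every action have reward vector $c_l$, and let $\pi$ always play $l$. Since $P^l_\phi c_l=c_l$ and $P^lc_l=(1-\theta)c_l$,
\[
\err(\pi)\ge H-\frac1{1-\gamma+\gamma\theta}=\frac{\gamma\theta H^2}{1+\gamma\theta H}.
\]
Compare the two estimates and let $\theta\to0$.
\end{proof}

It remains to construct systems with the right number of vectors and points. For $\eta\le1/5$, an \emph{$\eta$-code} is a probability distribution $\nu$ together with at least two sign vectors such that $|\E_\nu c_l|\le\eta$ and $|\E_\nu c_lc_{l'}|\le\eta$ for $l\ne l'$.

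\begin{lemma}\label{lem:glue}
Let $\rho=\eta/(1-\eta)$. An $\eta$-code gives a $\rho$-system with the same vectors and points. Four $\eta$-codes on disjoint sets give a $\rho$-system on the union of the sets and one extra point, whose size is the sum of their sizes.
\end{lemma}

\begin{proof}
In a code, each side has probability at least $2/5$, and each sign pattern of two vectors has probability at least $(1-3\eta)/4\ge1/10$. Put
\[
z_l=\tfrac12\big(\nu(\cdot\mid c_l=1)-\nu(\cdot\mid c_l=-1)\big).
\]
Then $0\le c_l(i)z_l(i)\le\frac54\nu(i)$ and $z_lv=\operatorname{Cov}_\nu(c_l,v)/\operatorname{Var}_\nu(c_l)$. In particular $z_l\one=0$, $z_lc_l=1$ and $|z_lc_{l'}|\le(\eta+\eta^2)/(1-\eta^2)=\rho$. This proves the first claim with $\mu=\nu$.

For the second claim, let $\mu$ give weight $1/5$ to each of the four distributions and to the extra point. Extend each $c_l$ by $+1$ on the other three sets and by $-1$ at the extra point. Extend each $z_l$ by zero. Property (S2) persists, and sign patterns within one code have probability at least $1/50$. For vectors from different codes, $z_lc_{l'}=0$. Their pattern $(-1,-1)$ occurs at the extra point, and each other pattern occurs on one of their two sets with probability at least $2/25$.
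\end{proof}

We use four families of codes, each in the range where $\eta\le1/5$.

\emph{Hadamard codes.} Normalize a Hadamard matrix of order $h$ so that its first row is constant. The other rows form a $0$-code with $h-1$ vectors on $h$ points. Such a matrix exists for $h=2(p+1)$ whenever $p$ is an odd prime \citep{paley}.

\emph{Reweighted character codes.} Let $N=2^e$ and $4^j\le N$. On $\mathbb F_2^e$, put
\[
f(x)=(-1)^{x_1x_2+\dots+x_{2j-1}x_{2j}}
\]
if $x_i=0$ for all $i>2j$, and $f(x)=0$ otherwise. For every character $\chi$, the sum $\sum_xf(x)\chi(x)$ factors into $j$ terms equal to $\pm2$. For the trivial character it equals $2^j$. Hence $f=1$ at $(4^j+2^j)/2$ points, and $\nu=(1-f)/(N-2^j)$ is a probability distribution that vanishes at those points. The $N-1$ nontrivial characters form a code on the remaining $N-(4^j+2^j)/2$ points, with
\begin{equation}\label{eq:bent}
\eta=\frac{2^j}{N-2^j},\qquad\rho=\frac{2^j}{N-2^{j+1}}.
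\end{equation}
If $N\ge36$, then $\eta\le1/5$ and $\rho\le2^{j+1}/N$.

\emph{Trace codes.} Let $N$ be a power of two. If a polynomial $f$ over $\mathbb F_N$ has odd degree $D$, then $|\sum_x(-1)^{\operatorname{Tr}f(x)}|\le(D-1)\sqrt N$ \citep{carlitz}. The vectors $(-1)^{\operatorname{Tr}f}$ for nonzero $f=\sum_{i=0}^ta_ix^{2i+1}$ therefore form a code under the uniform distribution. It has $N^{t+1}-1$ vectors on $N$ points, and $\eta=2t/\sqrt N$.

\emph{Random codes.} Draw $k+1$ independent uniform sign vectors on $n$ equally weighted points, and let $\eta=2\sqrt{\ln(k+2)/n}$. By Hoeffding's inequality, each of the $\binom{k+2}2$ constraints fails with probability at most $2(k+2)^{-2}$. So an $\eta$-code with $k+1$ vectors exists.

\subsection{The Optimal Trade-off}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound follows from the single-reference estimate after \eqref{eq:decomp} and from Theorem~\ref{thm:upper}(a).

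We first record an elementary perturbation. Suppose $P^a=P^a_\phi+\theta\one z$ for all $a$, where $z\one=0$. Substitution in the Bellman equations shows that each true value and action-value exceeds its prediction by $\gamma\theta H\,zv^\pi_\phi$. Thus
\begin{equation}\label{eq:shift}
\eps(\pi)=\gamma\theta\|zF^\pi\|_1,\qquad\err(\pi)=\gamma\theta H|zv^\pi_\phi|.
\end{equation}
If the model has positive entries, the $P^a$ are stochastic for small $\theta>0$. For example, take one action, $P_\phi=\one\mathbf u$, reward $w=(1,-1,0,\dots,0)^\top$ and $z=w^\top/2$. Then $zF^\pi=z$, and \eqref{eq:shift} shows that $K\ge1$ for all $n$, $k$ and $\gamma$.

(a) Use two actions. Let $U^a$, for $a\in\{1,2\}$, be the transition matrix that fixes states $1$ and $2$ and sends every other state to state $a$. Put $P^a_\phi=\gamma U^a+(1-\gamma)\one\mathbf u$. For a policy $\pi$, define
\[
h^\pi(1)=1,\qquad h^\pi(2)=-1,\qquad h^\pi(i)=\pi(i,1)-\pi(i,2)\quad(i\ge3).
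\]
The matrix $U^\pi=\sum_a\Pi^aU^a$ is idempotent. Modulo multiples of $\one$, we therefore have
\begin{equation}\label{eq:rank}
F^\pi w\equiv(I-\gamma^2U^\pi)^{-1}w\equiv w+\frac{\gamma^2}{1-\gamma^2}\,\frac{w(1)-w(2)}2\,h^\pi.
\end{equation}
Given $k\le n-2$ references, choose $z$ with $\|z\|_1=1$ that annihilates $\one,h^{\pi_1},\dots,h^{\pi_k}$. By \eqref{eq:rank}, $zF^{\pi_j}=z$ for every $j$.

Let $\zeta=\sum_{i\ge3}|z(i)|$. From $z\one=zh^{\pi_1}=0$ we get $|z(1)\pm z(2)|\le\zeta$ for both signs. So $|z(1)|+|z(2)|\le\zeta$, and $\zeta\ge1/2$. A deterministic policy can choose the signs $h^\pi(i)$, $i\ge3$, freely, so some $\pi$ has $|zh^\pi|\ge1/2$. With reward vector $h^\pi$ for both actions, \eqref{eq:rank} gives
\[
|zv^\pi_\phi|=\frac{|zh^\pi|}{1-\gamma^2}\ge\frac H4.
\]
Now \eqref{eq:shift} proves $K\ge H/4$.

(b) By (a), we may assume $k\ge n-1$. Then $\kappa\le n-1$ and $K\ge1$, so we may also assume that $n$ exceeds a threshold depending on $t$. Put $\sigma=k-n+2\ge1$, so that $\kappa^2=(n-1)k/\sigma$. By Lemma~\ref{lem:system}, it suffices to find a system of size greater than $k$, on at most $n$ points, with $\rho\le64t/\kappa$.

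Suppose $\sigma>k/256$. Then $\kappa\le16\sqrt n$. Take a trace code with $n/2<N\le n$. For large $n$ it has more than $n^t\ge k$ vectors, and Lemma~\ref{lem:glue} gives $\rho\le4t/\sqrt n\le64t/\kappa$.

Suppose $\sigma\le k/256$. Choose a power of two $N$, an integer $j$ and a multiple $S$ of four with
\[
k/4<N\le k/2,\qquad16\sigma\le4^j<64\sigma,\qquad k+5\le S\le k+8.
\]
Then $4^j<N$. Every sufficiently large odd integer is a sum of three odd primes \citep{vinogradov}, so we can write $(S-N)/2-3=p_1+p_2+p_3$. The three Hadamard orders $2(p_i+1)$ sum to $S-N$.

Apply Lemma~\ref{lem:glue} to these three Hadamard codes and the reweighted character code with parameters $N$ and $j$. The resulting system has $S-4>k$ vectors. Its number of points is at most
\[
S+1-4^j/2\le k+9-8\sigma\le k+2-\sigma=n.
\]
Finally, \eqref{eq:bent} and $\kappa\le k/\sqrt\sigma$ give
\[
\rho\le2^{j+1}/N\le64\sqrt\sigma/k\le64/\kappa.
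\]

(c) The reweighted character code with $N=n+1$ and $j=0$ has $n$ vectors on $n$ points, with $\eta=1/n$ and $\rho=1/(n-1)$. Lemma~\ref{lem:system} gives $\liminf_{\gamma\to1}K(n,n-1,\gamma)\ge n-1$. This equals the upper bound $\kappa(n-1,n-1)$.

(d) Apply Lemmas~\ref{lem:glue} and~\ref{lem:system} to a random code. The hypothesis ensures $\eta\le1/5$.
\end{proof}

These lower bounds extend in two ways. Each construction compares a fixed MDP with a perturbation of size $\theta\to0$. Exchanging their roles leaves the value error unchanged and changes $\eps_\psi$ by $O(\theta^2)$. The bounds therefore also hold when the references are chosen from the MDP, as in Theorem~\ref{thm:upper}(b).

Alternatively, take the disjoint union of the two MDPs and give corresponding states the same one-hot feature. This leaves $\eps_\psi$ unchanged, and two states with the same feature then differ in action-value by the full error. Up to a factor of two, the bounds thus hold for every predictor that sees a state only through its features.

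\end{document}
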